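# Behind the Veil: The Price of the Horizon in Q-learning with Continuous Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order quantities, prices and doses are continuous decisions, and they are often learned from logged trajectories. Lin, Li, Tang, Wang and Zhou analyzed deep Q-learning for spatially sparse, piecewise smooth optimal Q-functions. For Markov problems they gave a rate in which the horizon $T$ affects only the constant. This paper determines the minimax regret of that Markov model with continuous actions. For state dimension $d$, action dimension $k$, smoothness $r$ and $m$ trajectories, it has exact order $(\log m/m)^{1/\alpha}$, where
$$
\alpha=2+\frac{d+k}{r}+\min\left\{\frac{(T-1)k}{(1+q)\min\{r,1\}},\ \frac{d}{qr}\right\}
$$
and $q\in[0,\infty]$ is the integrability exponent of the inverse state density. Thus the horizon enters the exponent for every algorithm unless $q=\infty$. When $q=0$, smoothness beyond Lipschitz does not reduce its cost, and even piecewise affine Q-functions have the nonparametric exponent $2+(T-1)k$. We also find the dependence on the sparsity and the number of pieces, up to a logarithm. The matching algorithm needs no Bellman completeness, no regularity of the transitions and no knowledge of the logging policy.

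**Index Terms:** batch Q-learning, continuous actions, minimax regret, spatial sparseness, distortion.

## 1 Introduction

Inventory control, dynamic pricing and dose finding all call for a sequence of real-valued decisions. Experiments on the live system are costly, so policies are commonly learned from records in which the actions were randomized. A decision maker then needs to know whether the records are numerous enough. An error bound for one algorithm gives half of the answer. The other half is a lower bound that no model or network architecture can evade.

### 1.1 Problem formulation

Lin et al. [1] proposed a framework for this task. States and actions range over cubes, and the logging policy gives every action a weight of at least $1/\mu$. A distortion condition compares the data distribution with Lebesgue measure. The optimal Q-functions are smooth on the cells of a grid and vanish on all but $s$ cells. No regularity is required of the transitions.

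In the Markov case they state a regret bound of order $m^{-r/(2r+d+k)}\log m$ [1, Corollary 3]. Its constant is exponential in $T$, and they ask what assumptions could lessen this dependence. Since [1] contains no lower bound, three questions remain.

$\diamond$ **Question 1.** How many trajectories does the best possible method need?

$\diamond$ **Question 2.** Can smoothness or sparseness offset a long horizon?

$\diamond$ **Question 3.** Which distortion condition removes the horizon from the rate?

### 1.2 Our contributions

• *Lower bound for all methods.* We prove a lower bound that is explicit in the accuracy, the sparsity and the number of cells. It holds even when the transitions and the optimal actions of the first $T-1$ stages are known.

• *Error inequality without completeness.* We replace least squares by local tests that ignore errors below a tolerance. The error in excess of the tolerance can be passed backward through the supremum over actions at a controlled cost.

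• *Minimax regret.* The resulting policy matches the lower bound up to a logarithm, uniformly in the grid and the sparsity. For a fixed Hölder class it matches up to a constant.

• *An inventory example.* The horizon enters the exponent even for one stock variable with known linear dynamics.

### 1.3 Organization

Section 2 reviews earlier work. Section 3 gives the model and the lower bound, and Section 4 gives the algorithm. Section 5 combines them, Section 6 presents the inventory example, and Section 7 concludes. The proofs are in the supplementary material that follows.

## 2 Related Work

Finite-horizon bounds for batch Q-learning under a positivity condition go back to Murphy [2]. Fan et al. [3] obtained nonparametric rates for deep Q-learning with finitely many actions, assuming concentrability and smooth Bellman images. Fitted Q-iteration with continuous actions was studied in [4] and, under a smoothed coverage condition, in [5]. We assume no concentrability bound for policies. We instead determine what randomizing the actions achieves on its own and together with a distortion condition.

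Our lower bound adapts the classical combination lock. With finitely many actions, locks and trees force a constant that is exponential in the horizon [6], [7]. The closest phenomenon for continuous actions is due to Kallus and Uehara [8]. They showed that kernel importance-weighting estimators of the value of a deterministic policy have rates that worsen with the horizon, and they avoided this by using marginal density ratios. Those results concern particular estimators for a given policy. Ours concerns all methods of choosing a policy, and it gives the exact exponent.

Learning when only the optimal Q-function is known to lie in a class is possible under strong coverage [9], and can be hard under concentrability alone [10]. Our algorithm draws on four earlier ideas:

- minimum-distance selection [11];
- comparing candidates only where they disagree substantially, which Amortila, Cao and Krishnamurthy [12] used to stop covariate shift from amplifying misspecification;
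- barycentric spanners [13];
- smoothing of continuous actions [14].

A generic reduction to finitely many actions does not reach our rate. For $q=0$, even a sample bound of the form "concentrability times entropy over squared accuracy" would give $Tk$ in place of $(T-1)k$ in $\alpha$. The spanner argument removes this loss.

## 3 Lower Bound for Q-learning

### 3.1 RL and Q-learning

Consider a $T$-stage Markov decision process with states $X_t\in[0,1]^d$, actions $A_t\in[0,1]^k$ and rewards $R_t$, where $d,k\ge1$. Put $V^*_{T+1}=0$ and
$$
Q_t^*(x,a)=\mathbb E[R_t+V^*_{t+1}(X_{t+1})\mid X_t=x,A_t=a],\qquad V_t^*(x)=\sup_aQ_t^*(x,a).
$$
Write $\Delta_t=V_t^*-Q_t^*\ge0$ for the gap. Telescoping gives, for every randomized and history-dependent policy $\pi$,
$$
\operatorname{Reg}(\pi):=\mathbb E V_1^*(X_1)-\mathbb E_\pi\sum_{t=1}^TR_t=\mathbb E_\pi\sum_{t=1}^T\Delta_t(X_t,A_t).\tag{1}
$$
The data are $m$ independent trajectories of a logging policy.

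Partition $[0,1]^{d+k}$ into *cells* of side $1/N$. Let $r>0$, $u=\lceil r\rceil-1$, $0\le c_0\le1$ and $s\in\mathbb N$. As in [1], the class $Lip^{(r,c_0,s,N^{d+k})}$ consists of the functions that vanish outside $s$ cells and whose derivatives of order $u$ are $(r-u)$-Hölder with constant $c_0$ on each cell. With $c_0=0$, the choice $r=1$ gives piecewise constant functions and $r=2$ gives piecewise affine functions.

### 3.2 Assumptions

Fix $\mu\ge1$, $J\ge5$ and $q\in[0,\infty]$.

**Assumption 1.** Given the history, the logged action $A_t$ has a density that is at least $1/\mu$ on $[0,1]^k$.

The positivity assumption of [1] is phrased with probabilities, while its Assumption 4 makes the action set a cube. Reading the probabilities as densities makes the two compatible. Our lower bounds do not concern finite action sets.

**Assumption 2.** $|R_t|\le1$ for all $t$.

**Assumption 3.** Under the logging policy, the law $\nu_t$ of $X_t$ has a density $f_t$ with
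$$
f_t\le J,\qquad \int (Jf_t)^{-q}\,dx\le J .
$$
The second condition is void for $q=0$ and means $f_t\ge1/J$ for $q=\infty$.

This covers both readings of the distortion condition [1, Assumption 5], which involves the state-action law $P_t$. Take the logged actions to be uniform. As displayed in [1], the condition bounds the identity map from $L^2(P_t)$ to $L^p$. For $1\le p\le2$, Hölder's inequality shows that this means $1/f_t\in L^q$ with $q=p/(2-p)$. The text of [1] also says that the uniform law satisfies the condition for all $p\ge2$, which describes the opposite map. That map is bounded whenever $f_t\le J$, which is our case $q=0$.

**Assumption 4.** $Q_t^*\in Lip^{(r,c_0,s,N^{d+k})}$ for all $t$.

Let $S_t$ be the union of the state cells over which $Q_t^*$ is not identically zero. Its volume $|S_t|$ is at most
$$
\rho:=\min\{1,\ s/N^d\}.
$$

To show that the results are not caused by optimal actions on a boundary, we also treat an optional restriction.

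**Assumption 5 (optional).** We have $r>1$. For all $t$ and $x$, the extension of $Q_t^*(x,\cdot)$ to the closure of some action cell attains $V_t^*(x)$ at a point where its gradient vanishes.

Set $\kappa=2$ when Assumption 5 is imposed and $\kappa=1$ otherwise. The minimax regret is
$$
\mathcal R_m=\inf_{\hat\pi}\ \sup\ \mathbb E\operatorname{Reg}(\hat\pi).
$$
The infimum is over all learning methods, and the supremum is over all processes and logging policies satisfying the assumptions. Unless stated otherwise, positive constants $c,C,\dots$ depend only on $T,d,k,r,\mu,J,q$.

### 3.3 Lower bound for all methods

For $0<\delta\le1$, define
$$
M=\max\left\{1,\left\lfloor\frac{(c_0/\delta)^{1/r}}{N}\right\rfloor\right\},\qquad h=\frac1{NM},\qquad
w=\begin{cases}h,&r\le\kappa,\\[2pt] \dfrac1{N\lceil\delta^{-1/\kappa}\rceil},&r>\kappa.\end{cases}
$$
At scale $h$, a Q-function is a polynomial up to an error of order $\delta$. At scale $w$, an optimal action can be perturbed at a cost of order $\delta$. The definitions give
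$$
w\le h,\qquad c_0h^r\le2^r\delta,\qquad\text{and}\qquad c_0h^r\ge\delta\ \text{ if }M\ge2.\tag{2}
$$
Next put
$$
\beta=w^{k(T-1)},\qquad \lambda=\max\left\{\beta,\ (\rho\beta)^{\frac1{1+q}},\ h^{\frac dq}\right\},\qquad \mathfrak m(\delta)=\frac1{\delta^2h^{d+k}\lambda},\tag{3}
$$
with $\lambda=\beta$ for $q=0$ and $\lambda=1$ for $q=\infty$.

**Theorem 1.** If $NM\ge2$ and $m\le c\,\mathfrak m(\delta)\log(2M)$, then
$$
\mathcal R_m\ge c\rho\delta .
$$
This remains true if the logged actions are uniform and the learner is given the transitions and $Q_1^*,\dots,Q_{T-1}^*$.

The proof builds a lock whose combination is public. Missing a known set of width $w$ at any early stage costs order $\delta$. Hitting all these sets leads to states of density about $\lambda$, where the best final action is unknown. Hiding a combination inside an $r$-smooth function would require the larger width $h$. Enforcing a public one requires only a linear or quadratic penalty, which is infinitely smooth.

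## 4 Tolerant Q-learning

### 4.1 A priori information for optimal Q-functions

Divide the state and action spaces into grid cubes of side $h$, denoted by $I$ and $B$ respectively. We call $K=I\times B$ a *block*. Let $\mathcal P$ be the space of polynomials of degree at most $u$ in $(x,a)$, and let $D=\dim\mathcal P$.

**Lemma 1.** There is a constant $C_0\ge1$ such that the following hold with $\eta=C_0\delta$.

(a) Each block $K$ has a set $\mathcal F_K\subset\mathcal P$, independent of the process, of at most $(C/\delta)^D$ polynomials bounded by $C$ on $K$. It contains $0$, and for each $t$ it contains some $p^\circ_K$ with $|p^\circ_K-Q_t^*|\le\eta$ on $K$.

(b) For all $t$ and $x$, some cube $G$ of the action grid of side $w$ satisfies $\Delta_t(x,\cdot)\le\eta$ on $G$.

We take $p_K^\circ=0$ whenever $Q_t^*$ vanishes on $K$.

**Lemma 2.** (a) There is a constant $C_*\ge1$ such that
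$$\sup_K|g|\le \frac{C_*}{|F|}\int_F|g|$$
for every $g\in\mathcal P$, every box $K$ and every measurable $F\subset K$ with $|F|\ge|K|/2$.

(b) Every finite family in $\mathcal P$ has at most $D$ members $g_i$ such that $|g|\le\sum_i|g_i|$ pointwise for all members $g$.

### 4.2 Learning scheme

Split the data into $T$ folds of $n=\lfloor m/T\rfloor$ trajectories. With a sufficiently large constant $C_1$, set
$$
\gamma_{T+1}=0,\qquad\theta_t=\gamma_{t+1}+2\eta,\qquad\gamma_t=5DC_*\theta_t,\qquad\zeta=\frac{C_1\log(2N/\delta)}{n\delta}.
$$
Thus $\delta\le\eta\le\theta_t\le\gamma_t\le C\delta$ for $t\le T$.

Start from $\hat V_{T+1}=0$ and go backward. At stage $t$, let $\mathbb E_n$ denote the average over fold $t$, and write $Z=(X_t,A_t)$ and $Y=R_t+\hat V_{t+1}(X_{t+1})$. The *test sets* of a block $K$ are
$$
E=\{z\in K:\ p(z)-p'(z)>3\theta_t\},\qquad p,p'\in\mathcal F_K .
$$
The discrepancy of $p\in\mathcal F_K$ is
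$$
\operatorname{dis}(p)=\max_E\Big\{\big|\mathbb E_n[(Y-p(Z))1_E(Z)]\big|-\theta_t\,\mathbb E_n1_E(Z)\Big\}.
$$
Take $\hat p_K=0$ if $\operatorname{dis}(0)\le2\zeta$, and otherwise let $\hat p_K$ minimize the discrepancy. Put $\hat Q_t=\hat p_K$ on $K$ and $\hat V_t(x)=\sup_a\hat Q_t(x,a)$.

At stage $t$ and state $x$, the policy $\hat\pi$ acts as follows.

1. If $\sup_a|\hat Q_t(x,a)|\le2\gamma_t$, it draws the action uniformly from $[0,1]^k$.
2. Otherwise, it finds the grid cube of side $w$ on which $\hat Q_t(x,\cdot)$ has the largest average, and draws the action uniformly from that cube.

Drawing the $T$ uniform variables once, at training time, gives a deterministic policy with the same expected regret.

### 4.3 Error inequality

Define the excess error
$$
e_t(x)=\Big(\sup_a|\hat Q_t(x,a)-Q_t^*(x,a)|-\gamma_t\Big)_+,\qquad e_{T+1}=0 .
$$

**Theorem 2.** If $m\ge C\,\mathfrak m(\delta)\log(2N/\delta)$, there is an event $\Omega$ of probability at least $1-\rho\delta$ such that
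$$
\mathbb E\left[1_\Omega\int e_t\,d\nu_t\right]\le C\rho\delta\,w^{k(t-1)},\qquad t=1,\dots,T .
$$

The policy can inflate the law of $X_t$ by a factor of order $w^{-k(t-1)}$, which this bound offsets. The approximation error is absorbed in the tolerance $\gamma_t$, so the change of measure does not multiply it.

## 5 Price of the Horizon in Q-learning

### 5.1 Minimax regret

**Theorem 3.** If $m\ge C\,\mathfrak m(\delta)\log(2N/\delta)$, then $\mathbb E\operatorname{Reg}(\hat\pi)\le C\rho\delta$.

By Theorems 1 and 3, regret of order $\rho\delta$ requires $\mathfrak m(\delta)$ trajectories up to a logarithmic factor, uniformly in $s$, $N$ and $c_0$. For a fixed Hölder class the logarithms agree too.

**Corollary 1.** Fix $s$, $N$ and $c_0>0$. As $m\to\infty$,
$$
\mathcal R_m\asymp\left(\frac{\log m}{m}\right)^{1/\alpha},\qquad
\alpha=2+\frac{d+k}{r}+\min\left\{\frac{(T-1)k}{(1+q)\min\{r,\kappa\}},\ \frac d{qr}\right\}.
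$$
Here $d/0=\infty$, and the implied constants may also depend on $s,N,c_0$.

**Table 1. Regimes of Corollary 1**

| Regime | Exponent $\alpha$ |
|---|---|
| $T=1$ or $q=\infty$ | $2+(d+k)/r$ |
| $q=0$ and $r\le\kappa$ | $2+(d+kT)/r$ |
| $q=0$ and $r>\kappa$ | $2+(d+k)/r+(T-1)k/\kappa$ |
| $0<q<\infty$ and $T$ large | $2+(d+k)/r+d/(qr)$ |

The first row is the classical rate of regression in the uniform norm [15]. The next corollary shows that the horizon is costly in finite-dimensional classes as well.

**Corollary 2.** Let $c_0=0$, $q=0$, $\kappa=1$, $N\ge2$ and $m\ge N^{d+kT}$. Then
$$
c\rho\left(\frac{N^{d+kT}}m\right)^{1/\alpha_0}\le\mathcal R_m\le C\rho\left(\frac{N^{d+kT}\log m}m\right)^{1/\alpha_0},
$$
where $\alpha_0=2$ for piecewise constant Q-functions and $\alpha_0=2+(T-1)k$ for piecewise affine ones.

### 5.2 Comparison with deep Q-learning

Corollary 3 of [1] has the exponent $2+(d+k)/r$. If its distortion condition means a density bounded below, that exponent is optimal. If it means the opposite map, then for $T\ge2$ no algorithm attains it with continuous actions.

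Under the latter reading, two more statements of [1] are affected. The factor $N^{d+k}$ in its Corollary 2 must become $N^{d+kT}$ when $s\ge N^d$. Its history-dependent Theorem 5 also fails for $r>1+d/k$. Indeed, for $T=2$, $q=0$ and $N=s=c_0=1$, our hard instances give $(X_1,A_1,X_2,A_2)$ a bounded density, while $\alpha>2+2(d+k)/r$.

Exactly optimal early actions can also be harmful. Take $T=2$, $q=0$, $r>1$ and $N=2$. Let $Q_1^*(x,a)=-\frac1k\sum_ia_i$ and $Q_2^*=1_{H\times B}$, where $H$ is a state cell and $B$ is an unknown action cell. Use the rewards $R_1=Q_1^*(X_1,A_1)-1_H(X_2)$ and $R_2=Q_2^*(X_2,A_2)$. Let $X_2$ be uniform on $H$ if $A_1=0$, and uniform off $H$ otherwise. The data never visit $H$. Hence any method that plays $A_1=0$ has worst-case regret at least $1/2$ for every $m$. This is why our policy spreads its action over a cube.

## 6 An Inventory Example

The transitions in Theorem 1 are discontinuous, as the framework permits. The horizon enters the exponent without that freedom too. Consider a stock that is replenished by an order and then half consumed:
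$$
X_2=A_1/2,\qquad X_{t+1}=(X_t+A_t)/2\quad(t\ge2).\tag{4}
$$
Here $d=k=1$, and $X_1$ and the logged orders are uniform. All state densities are at most $2$.

**Proposition 1.** Let $T\ge2$ and $N=s=c_0=1$. Restrict attention to processes that satisfy Assumptions 2 and 4, follow the known dynamics (4), and have no reward before stage $T$. Every method still has worst-case expected regret at least $c\,m^{-r/(2r+T)}$.

For $T\ge3$, this is polynomially slower than the rate $m^{-r/(2r+2)}$ suggested by the number of variables of the Q-function.

## 7 Conclusion

We have determined the minimax regret of the continuous-action Markov model of [1].

$\diamond$ **Answer to Question 1.** Up to a logarithm, $\mathfrak m(\delta)$ trajectories are necessary and sufficient for regret of order $\rho\delta$. Local polynomials achieve this, so no depth of network can improve the exponent.

$\diamond$ **Answer to Question 2.** They cannot do so on their own. For $q=0$, sparseness multiplies the regret by $\rho$ and leaves the exponent unchanged. However smooth the Q-functions are, each further stage adds at least $k$ to $\alpha$, or $k/2$ when optimal actions are stationary points.

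$\diamond$ **Answer to Question 3.** Any $q>0$ caps the contribution of the horizon to $\alpha$ at $d/(qr)$. For $T\ge2$, the contribution vanishes only at $q=\infty$.

We have not optimized the dependence of the constants on $T$. The exact exponents for history-dependent Q-functions and for smooth transitions remain open.

## Supplementary Material

### A. Auxiliary lemmas

**Proof of Lemma 1.** (a) Each block lies in one cell. By Taylor's theorem and (2), $Q_t^*$ is within $Cc_0h^r\le C\delta$ of a member of $\mathcal P$ on the block. Since $|Q_t^*|\le T$, this polynomial is bounded by $T+C$ there. Let $\mathcal F_K$ be a $\delta$-net, containing $0$, of the ball of that radius in $(\mathcal P,\|\cdot\|_{L^\infty(K)})$. The volume bound gives a net of size at most $(C/\delta)^D$.

(b) The supremum is attained at a point $a^*$ by the extension of $Q_t^*(x,\cdot)$ to a closed action cell. If $\kappa=2$, take $a^*$ from Assumption 5. Let $G$ be a grid cube of side $w$ in that cell whose closure contains $a^*$.

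If $r\le\kappa$, the gap on $G$ is at most $Cc_0h^r\le C\delta$. For $1<r\le2$ this uses the vanishing gradient.

If $r>\kappa$, then $u\ge\kappa$. Rescale the state-action cell to the unit cube. The function is its Taylor polynomial plus a remainder whose derivatives of order at most $u$ are bounded by $C$. The polynomial is bounded by $T+C$, so its derivatives are bounded too. Hence the gap on $G$ is at most $C(Nw)^\kappa\le C\delta$, again using the vanishing gradient when $\kappa=2$. ∎

**Proof of Lemma 2.** (a) By rescaling, take $K$ to be the unit cube. The map $g\mapsto\inf_{|F|\ge1/2}|F|^{-1}\int_F|g|$ is homogeneous and is Lipschitz in the uniform norm. It is positive for $g\ne0$, because $|\{|g|\le y\}|\to0$ as $y\downarrow0$. It therefore has a positive minimum on the unit sphere of $\mathcal P$.

(b) Following [13], choose from the family a basis of its span with the largest absolute determinant. By Cramer's rule, every member has coefficients in $[-1,1]$ in this basis. ∎

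We also use a standard form of Fano's inequality.

**Lemma 3.** Let $L\ge2$ and $\mathrm{KL}(P_i\|P_0)\le\frac17\log L$ for $i=1,\dots,L$. Any test for $i$, possibly randomized or abstaining, has average success probability below $3/4$.

**Proof.** Let $\bar p$ be the average of $P_i(\text{output }i)$. The average of $P_0(\text{output }i)$ is at most $1/L$. If $\bar p\ge3/4$, data processing, convexity and monotonicity give $\mathrm{kl}(3/4,1/L)\le\frac17\log L$, where $\mathrm{kl}$ is the binary divergence. But $\mathrm{kl}(3/4,1/2)>0.13>\frac17\log2$. For $L\ge3$, we have $\mathrm{kl}(3/4,1/L)\ge\frac34\log L-0.57>\frac17\log L$. ∎

### B. Proof of Theorem 1

Let $X_1$ and all logged actions be uniform. Fix a union $S$ of $\min\{s,N^d\}$ state cells, so that $|S|=\rho$, and let $B_0=[0,1/N)^k$. Since $NM\ge2$, we have $w\le h\le1/2$.

For a state cube $I$ of side $h$, let $I^\circ$ be the concentric cube of half the side. If $M=1$, put $\psi_I=1_I$. If $M\ge2$, let $\psi_I$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to $1$ on $I^\circ$ and supported in the interior of $I$. Define $\psi_B$ for action cubes in the same way. Let $b\in(0,1]$ be a small constant.

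*Step 1: the last stage.* If $T=1$, put $H=S$. If $T\ge2$, let $H\subset S$ be a union of $\max\{1,\lfloor\rho\beta/(2\lambda h^d)\rfloor\}$ state cubes of side $h$. This is possible because its volume $v$ satisfies
$$
\frac{\rho\beta}{4\lambda}\le v\le\max\left\{h^d,\frac{\rho\beta}{2\lambda}\right\}\le\min\{\rho,1/2\}.\tag{5}
$$

Let $\mathcal L$ consist of the action cubes of side $h$ inside $B_0$ if $M\ge2$, and of all action cells if $M=1$. In both cases $|\mathcal L|\ge2$ and $\log|\mathcal L|\ge\frac12\log(2M)$. Give each $I\subset H$ an independent uniform label $B_I\in\mathcal L$, and put
$$
Q_T(x,a)=b\delta\sum_{I\subset H}\psi_I(x)\psi_{B_I}(a).
$$
Let $R_T\in\{-1,1\}$ have mean $Q_T(X_T,A_T)$. The function $V_T=\sup_aQ_T=b\delta\sum_I\psi_I$ does not depend on the labels.

*Step 2: the earlier stages.* For $t<T$, put $Q_t(x,a)=1_S(x)g(a)$. We define $g$ together with a cube $G\subset B_0$ of side $w$.

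- If $r\le\kappa$, take $G=[0,h)^k$ and $g=b\delta\psi_G$.
- If $r>\kappa$, take
$$
g(a)=1_{B_0}(a)\Big(1-\frac1k\sum_{i=1}^k\big(N(a_i-a_i^\circ)\big)^\kappa\Big).
$$
For $\kappa=1$, let $a^\circ=0$ and $G=[0,w)^k$. For $\kappa=2$, let $a^\circ$ be the center of $B_0$, and center $G$ there.

In every case $0\le g\le1$ and $\sup g-g\ge c\delta$ outside $G$.

Put $V_t=\sup_aQ_t$, and let $R_t=Q_t(X_t,A_t)-V_{t+1}(X_{t+1})$ for $t<T$. Then $|R_t|\le1$, and backward induction gives $Q_t^*=Q_t$ for any transitions. These rewards do not depend on the labels.

Each $Q_t$ occupies at most one action cell over each state cell of $S$, so it is $s$-sparse. On each cell it is either a polynomial of degree at most $u$ or, when $M\ge2$, a sum of disjoint smooth bumps. In the latter case its Hölder constant is at most $Cb\delta h^{-r}\le Cbc_0$ by (2). Assumption 4 thus holds for small $b$. If $\kappa=2$, each maximum is attained in the interior of an action cell, so Assumption 5 holds too.

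*Step 3: the transitions.* For $T=1$ there is nothing to define, and $f_1=\lambda=1$. Let $T\ge2$. Choose sets $H_t\subset S$ with $H_1=S$ and $|H_t|=\rho w^{k(t-1)}$ for $t<T$. Say that stage $t$ is *passed* if $(X_t,A_t)\in H_t\times G$.

For $t\le T-2$, let $X_{t+1}$ be uniform on $H_{t+1}$ after a pass, and uniform on its complement otherwise. By induction, $X_1,\dots,X_{T-1}$ are uniform under the logging policy.

After a pass at stage $T-1$, let $X_T$ be uniform on $H$. Otherwise, draw it uniformly from $[0,1]^d$ with probability $\lambda$, and uniformly from the complement of $H$ with probability $1-\lambda$. The logging policy passes stage $T-1$ with probability $\rho\beta\le1/2$. By (5),
$$
\lambda/2\le f_T\le5\lambda\ \text{ on }H,\qquad 1/2\le f_T\le2\ \text{ off }H.\tag{6}
$$
For $0<q<\infty$, (3) and (5) give $v\le\lambda^q$. Hence $\int(Jf_T)^{-q}\le v\lambda^{-q}+1\le2$. For $q=\infty$ we have $\lambda=1$ and $f_T\ge1/2$. Assumption 3 holds in all cases.

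*Step 4: reduction to testing.* Fix a learning method. For each $I\subset H$, define a test for $B_I$ by simulating the learned policy from a uniform point of $S$. If an action before stage $T$ falls outside $G$, abstain. Otherwise, draw $X_T$ uniformly from $I^\circ$ and output the action cube containing $A_T$. For $T=1$, perform only this last step. The simulation uses the labels only through the data.

Consider a real run started in $S$. The first action outside $G$ before stage $T$ incurs a gap of at least $c\delta$. If there is none, $X_T$ is uniform on $H$ independently of the earlier states and actions. In that case, $X_T\in I^\circ$ and $A_T\notin B_I$ give the gap $b\delta$. Since $|I^\circ|=2^{-d}|I|$, identity (1) yields
$$
\mathbb E\operatorname{Reg}\ge c\,2^{-d}\rho\delta\cdot\operatorname*{avg}_{I\subset H}\ \mathbb P(\text{the test for }I\text{ does not output }B_I).\tag{7}
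$$

Condition on all labels other than $B_I$. Let $P_B$ be the law of the data when $B_I=B$. Let $P_0$ be the law obtained by making $R_T$ a fair sign whenever $X_T\in I$. A sign of mean $y$ has divergence at most $y^2$ from a fair sign. Since $f_T\le5\lambda$ on $H$,
$$
\mathrm{KL}(P_B\|P_0)\le5m\lambda h^{d+k}\delta^2=5m/\mathfrak m(\delta).
$$
For a small enough constant in the hypothesis, this is at most $\frac17\log|\mathcal L|$. By Lemma 3, every probability in (7) is at least $1/4$. Some choice of labels therefore gives expected regret at least $c\rho\delta$. ∎

### C. Proof of Theorem 2

*Step 1: concentration.* Fix $t$, write $\theta=\theta_t$, and put
$$
\xi=R_t+V_{t+1}^*(X_{t+1})-Q_t^*(Z).
$$
Then $\mathbb E[\xi\mid Z]=0$. Let $E$ be a test set of a block $K$. Let $\varphi$ be one of $\pm\xi-\eta$, or $p(Z)-p'(Z)-2\theta$ with $p,p'\in\mathcal F_K$. These objects do not depend on the data, and $|\varphi1_E|\le C$. For $y>0$, Bernstein's inequality gives, with probability at least $1-2e^{-y}$,
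$$
|(\mathbb E_n-\mathbb E)[\varphi1_E]|\le C\sqrt{P_t(E)y/n}+Cy/n\le\eta P_t(E)+\frac{Cy}{n\delta}.
$$
There are at most $(2N/\delta)^C$ triples $(K,E,\varphi)$. So for large $C_1$ there is an event $\Omega_t$, determined by fold $t$ and of probability at least $1-\delta N^{-d}/T$, on which
$$
|(\mathbb E_n-\mathbb E)[\varphi1_E]|\le\eta P_t(E)+\zeta\tag{8}
$$
for all triples. Put $\Omega=\bigcap_t\Omega_t$. Since $\rho\ge N^{-d}$, it has the required probability. Steps 2–4 take place on $\Omega_t$.

*Step 2: one block.* Let $\omega_K=\mathbb E_n[1_K(Z)e_{t+1}(X_{t+1})]$. For $Z\in K$,
$$
|Y-p_K^\circ(Z)-\xi|\le\eta+\gamma_{t+1}+e_{t+1}(X_{t+1}).
$$
Since $\theta=\gamma_{t+1}+2\eta$, inequality (8) gives
$$
\operatorname{dis}(p_K^\circ)\le\max_{E,\pm}\mathbb E_n[(\pm\xi-\eta)1_E]+\omega_K\le\zeta+\omega_K.\tag{9}
$$
Both branches of the selection rule then give $\operatorname{dis}(\hat p_K)\le2\zeta+\omega_K$.

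Take the test set $E=\{z\in K:\hat p_K-p_K^\circ>3\theta\}$. By the definition of the discrepancy,
$$
\mathbb E_n[(\hat p_K-p_K^\circ-2\theta)1_E]\le\operatorname{dis}(\hat p_K)+\operatorname{dis}(p_K^\circ)\le3\zeta+2\omega_K.
$$
Apply (8) and use $\eta\le\theta$. This gives $\int_K(\hat p_K-p_K^\circ-3\theta)_+\,dP_t\le4\zeta+2\omega_K$. The opposite sign is treated in the same way, so
$$
\int_K(|\hat p_K-p_K^\circ|-3\theta)_+\,dP_t\le8\zeta+4\omega_K.\tag{10}
$$

*Step 3: the supremum over actions.* Fix a state cube $I$ and let $\omega_I=\sum_B\omega_{I\times B}$. For an action cube $B$ with lower corner $a_B$, put
$$
g_B(x,y)=(\hat p_{I\times B}-p^\circ_{I\times B})(x,a_B+hy),\qquad y\in[0,1]^k.
$$
Assumption 1 gives $dP_t\ge\mu^{-1}d\nu_t\,da$. Therefore (10) implies
$$
\int_I\int(|g_B|-3\theta)_+\,dy\,d\nu_t\le\tau_I:=\mu h^{-k}(8\zeta+4\omega_I).\tag{11}
$$

All the $g_B$ belong to the same space $\mathcal P$. Choose at most $D$ of them, denoted by $g_i$, as in Lemma 2(b). Lemma 2(a), applied in the variable $y$, gives
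$$
\max_B\sup_y|g_B(x,y)|\le C_*\sum_i\int|g_i|\,dy\le3DC_*\theta+C_*\sum_i\int(|g_i|-3\theta)_+\,dy .
$$
As $\gamma_t\ge\eta+3DC_*\theta$, we obtain
$$
\int_Ie_t\,d\nu_t\le DC_*\tau_I.\tag{12}
$$
Summing (11) over all $B$ would have cost a further factor $h^{-k}$ in place of $D$.

*Step 4: the cubes where noise matters.* For $0<q<\infty$, fix $c_1>0$ with $2J(Jc_1)^q\le1/2$. For $q\in\{0,\infty\}$, take $c_1=1/J$. Call $I$ *covered* if $f_t\ge c_1\lambda$ on a set $F\subset I$ with $|F|\ge h^d/2$. Call $I$ *bad* if it lies in $S_t$ and is not covered. With a large enough constant in the hypothesis on $m$,
$$
24\mu\zeta\le c_1\lambda h^{d+k}\eta.\tag{13}
$$

Suppose that $I$ is not bad and $\omega_I\le\zeta$. We claim that $e_t=0$ on $I$.

- If $I$ lies outside $S_t$, then $p_K^\circ=0$ for every block $K$ over $I$. By (9), $\operatorname{dis}(0)\le2\zeta$, so $\hat p_K=0$.
- If $I$ is covered, (11) and (13) bound the average of $|g_B|$ over $F\times[0,1]^k$ by $3\theta+2\tau_I/(c_1\lambda h^d)\le4\theta$. By Lemma 2(a), $|\hat Q_t-Q_t^*|\le4C_*\theta+\eta\le\gamma_t$ over $I$.

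If instead $\omega_I>\zeta$, then $\tau_I\le12\mu h^{-k}\omega_I$. Together with (12), this shows that every $I$ satisfies
$$
\int_Ie_t\,d\nu_t\le Ch^{-k}\big(\zeta\,1_{\{I\text{ bad}\}}+\omega_I\big).\tag{14}
$$

Let $v$ now denote the total volume of the bad cubes. We claim that
$$
\lambda v\le\rho\beta.\tag{15}
$$
If $\lambda=\beta$, this follows from $v\le\rho$, which settles $q=0$. If $q=\infty$, every cube is covered and $v=0$. For $0<q<\infty$, Markov's inequality and Assumption 3 give
$$
v\le2\,|\{f_t<c_1\lambda\}|\le2J(Jc_1\lambda)^q\le\lambda^q/2 .
$$
This proves (15) when $\lambda^{1+q}=\rho\beta$. When $\lambda^q=h^d$, it gives $v<h^d$, and hence $v=0$.

There are $v/h^d$ bad cubes. Summing (14) and using (13) and (15), we get
$$
\int e_t\,d\nu_t\le C\rho\delta\beta+Ch^{-k}\,\mathbb E_ne_{t+1}(X_{t+1}).\tag{16}
$$

*Step 5: backward induction.* Put $\varepsilon_t=\mathbb E[1_{\Omega_t\cap\dots\cap\Omega_T}\int e_t\,d\nu_t]$ and $\varepsilon_{T+1}=0$. The function $e_{t+1}$ and the events $\Omega_{t+1},\dots,\Omega_T$ are independent of fold $t$. So (16) gives $\varepsilon_t\le C\rho\delta\beta+Ch^{-k}\varepsilon_{t+1}$. Since $w\le h\le1$,
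$$
\varepsilon_t\le C\rho\delta\,w^{k(T-1)}h^{-k(T-t)}\le C\rho\delta\,w^{k(t-1)}.\qquad∎
$$

### D. Proof of Theorem 3

Fix the data. At a state $x\notin S_t$, every action has zero gap. Let $x\in S_t$. In the first branch of the policy, $\sup_a|Q_t^*(x,a)|\le3\gamma_t+e_t(x)$, so the gap is at most twice this quantity. In the second branch, comparison with the cube of Lemma 1(b) bounds the mean gap by $\eta+2\gamma_t+2e_t(x)$. By (1),
$$
\operatorname{Reg}(\hat\pi)\le C\delta\sum_t\mathbb P_{\hat\pi}(X_t\in S_t)+2\sum_t\mathbb E_{\hat\pi}e_t(X_t).\tag{17}
$$

The action density of $\hat\pi$ is at most $w^{-k}$. Assumption 1 therefore gives
$$
\mathbb E_{\hat\pi}e_t(X_t)\le(\mu w^{-k})^{t-1}\int e_t\,d\nu_t .
$$

For the first sum in (17), let $W_j=S_j\cup\{x:\sup_a|\hat Q_j(x,a)|>2\gamma_j\}$. On $W_j\setminus S_j$ we have $e_j>\gamma_j\ge\delta$, so
$$
\nu_j(W_j)\le J\rho+\delta^{-1}\int e_j\,d\nu_j.
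$$
Before the first stage $j$ with $X_j\in W_j$, the policy plays uniformly, and its likelihood ratio against the logging policy is at most $\mu$ per stage. Splitting according to that first stage gives
$$
\mathbb P_{\hat\pi}(X_t\in S_t)\le\sum_{j\le t}\mu^{j-1}\nu_j(W_j).
$$
Inserting these bounds in (17), we find
$$
\operatorname{Reg}(\hat\pi)\le C\rho\delta+C\sum_tw^{-k(t-1)}\int e_t\,d\nu_t .
$$
Take expectations on $\Omega$ and apply Theorem 2. The complement of $\Omega$ contributes at most $2T\rho\delta$. ∎

### E. Proofs of the corollaries and Proposition 1

**Proof of Corollary 1.** As $\delta\to0$, we have $h\asymp\delta^{1/r}$, $w\asymp\delta^{1/\min\{r,\kappa\}}$ and $\lambda\asymp\max\{\beta^{1/(1+q)},h^{d/q}\}$. Hence $\mathfrak m(\delta)\asymp\delta^{-\alpha}$. Also $\log(2M)\asymp\log(2N/\delta)\asymp\log(1/\delta)$. Apply Theorem 1 with $\delta$ a small multiple of $(\log m/m)^{1/\alpha}$, and Theorem 3 with a large multiple. ∎

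**Proof of Corollary 2.** Here $h=1/N$ and $\lambda=\beta$. We have $w=1/N$ in the constant case and $w\asymp\delta/N$ in the affine case. Thus $\mathfrak m(\delta)\asymp N^{d+kT}\delta^{-\alpha_0}$. Apply Theorem 1 with $\delta^{\alpha_0}=cN^{d+kT}/m$, and Theorem 3 with $\delta^{\alpha_0}=CN^{d+kT}\log m/m$. If the latter exceeds $1$, use the uniform policy instead. By (1), its regret is at most $\sum_t2T\mu^{t-1}J\rho\le C\rho$. ∎

**Proof of Proposition 1.** Let $\phi$ be smooth and nonincreasing on $[0,\infty)$, with $\phi(0)=1$ and $\phi=0$ on $[1,\infty)$. For $0<h\le1/2$, let $B$ be one of $[0,h)$ and $[h,2h)$, and let $\psi_B$ be the smooth bump of Section B. Let $R_T\in\{-1,1\}$ have mean $bh^r\phi(x/h)\psi_B(a)$.

Since $\phi$ is nonincreasing, ordering zero is optimal before stage $T$. Hence
$$
Q_t^*(x,a)=bh^r\phi\big(2^{t-T}(x+a)/h\big),\qquad t<T,
$$
with $x$ replaced by $0$ when $t=1$. For small $b$, all these functions satisfy Assumption 4.

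The optimal value is $bh^r$, while a policy $\pi$ earns at most $bh^r\,\mathbb P_\pi(A_T\in B)$. The event $X_T<h$ forces $A_t<2^Th$ for every $t<T$. Thus the data have divergence at most $Cmh^{2r+T}$ from the model in which $R_T$ is a fair sign.

Take $h=c\,m^{-1/(2r+T)}$ with $c$ small, and use the last action of a simulated run as a test for $B$. By Lemma 3, the expected regret is at least $bh^r/4$ for one of the two choices of $B$. ∎
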